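# A Short Proof of Robust Recovery of Low Rank Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fazel, Candès, Recht and Parrilo showed that, under a Restricted Isometry Property, nuclear norm minimization recovers any matrix up to the noise level and the error of its best low-rank approximation. We give a self-contained proof consisting of two chains of inequalities. The first compares the truncated singular value decompositions of the estimate and the unknown matrix. The second applies the isometry property to a random low-rank matrix whose mean is the recovery error. The argument needs a weaker hypothesis than the original and gives smaller constants.**

Keywords: Nuclear norm minimization; restricted isometry property; Ky Fan norm; Maurey's empirical method

## I. Introduction

A matrix of low rank can be reconstructed from far fewer linear measurements than it has entries. Recht, Fazel and Parrilo [12] proved that minimizing the nuclear norm achieves this when the measurement map has the Restricted Isometry Property (RIP). Fazel, Candès, Recht and Parrilo [5] then showed that the same hypothesis gives an error bound for arbitrary matrices and noisy measurements. Their theorem is the matrix counterpart of the stable recovery theorem of Candès, Romberg and Tao [3].

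The difficulty is that the RIP concerns only matrices of low rank, while the recovery error may have full rank. The usual proofs first separate a low-rank part of the error, using either a decomposition adapted to the unknown matrix or Mirsky's singular value inequality. They then break the remainder into low-rank pieces, bound the low-rank part, and finally extend the bound to the whole error.

In this paper, we take a shorter route. We truncate the estimate and the unknown matrix separately, each in its own singular vectors, and subtract. The triangle inequality then shows that the error is a matrix of rank at most $2r$ plus a remainder of controlled nuclear norm. The two parts need not be orthogonal. This does no harm, because we next replace the remainder by an average of $3r$ random rank-one matrices, and one variance computation bounds the whole error. This sampling device is Maurey's [11]. It was used for sparse vectors by Rudelson and Zhou [13], Oliveira [9], and Lecué and Mendelson [7].

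Section II states the results, which are proved in the appendices. Section III compares the argument with earlier ones and identifies what it borrows from them.

### A. Notation

Matrices are real and of size $m\times n$, and $1\le r\le m\le n$. Given a singular value decomposition (SVD) $X=\sum_i\sigma_iu_iv_i^T$ with $\sigma_1\ge\sigma_2\ge\cdots$, we write $X_r$ for the sum of its first $r$ terms. The Frobenius norm is $\|X\|_F$, the nuclear norm is $\|X\|_*=\sum_i\sigma_i$, and the Ky Fan norm is $\|X\|_{(r)}=\sum_{i\le r}\sigma_i$. By the definitions and the Cauchy-Schwarz inequality,

$$\|X-X_r\|_*=\|X\|_*-\|X\|_{(r)},\qquad \|X\|_{(r)}\le\sqrt r\,\|X\|_F. \tag{1}$$

Vectors carry the Euclidean norm $\|\cdot\|$. The variance of a random vector $w$ is $\operatorname{Var}w=\mathbb E\|w\|^2-\|\mathbb Ew\|^2$. Variances of independent vectors add.

## II. Robust recovery under the Restricted Isometry Property

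Fix a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ and an arbitrary matrix $X_0$, with truncated SVD $X_{0,r}$. The scheme studied in [5] is the following.

- **Sensing:** observe $y=\mathcal A(X_0)+z$, where $\|z\|\le\varepsilon$.
- **Recovery:** let $\hat X$ be any solution of
$$\text{minimize}\quad\|X\|_*\qquad\text{subject to}\quad\|y-\mathcal A(X)\|\le\varepsilon. \tag{2}$$

We use the isometry constants of [5], [12], in which the norms are not squared.

*Definition 1:* For an integer $s\ge1$, $\delta_s$ is the least $\delta\ge0$ such that every $X$ with $\operatorname{rank}(X)\le s$ satisfies

$$(1-\delta)\|X\|_F\le\|\mathcal A(X)\|\le(1+\delta)\|X\|_F.$$

*1) Error bounds:* Throughout, we put

$$a=1-\delta_{5r},\qquad b=1+\delta_1,\qquad \gamma=a-b/\sqrt3.$$

Since $\delta_1\le\delta_{5r}$, we have $\gamma>0$ whenever $\delta_{5r}<2-\sqrt3\approx0.268$. The next two statements contain Theorems 4 and 5 of [5], which assume $\delta_{5r}<1/10$.

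*Theorem 2:* If $\delta_{5r}<2-\sqrt3$, then

$$\|\hat X-X_0\|_F\le C_0\,\frac{\|X_0-X_{0,r}\|_*}{\sqrt r}+C_1\,\varepsilon, \tag{3}$$

where $C_0=2b/(\sqrt3\,\gamma)$ and $C_1=2/\gamma$. In particular, $\delta_{5r}<1/10$ gives $C_0<4.8$ and $C_1<7.6$.

Appendix I contains the proof. When $\varepsilon=0$ and $\operatorname{rank}(X_0)\le r$, the bound says that $\hat X=X_0$, which is the exact recovery theorem of [12]. For exact measurements of a general matrix, the error can also be bounded in the nuclear norm.

*Theorem 3:* If $\delta_{5r}<2-\sqrt3$ and $\varepsilon=0$, then

$$\|\hat X-X_0\|_*\le C_0'\,\|X_0-X_{0,r}\|_*, \tag{4}$$

where $C_0'=2+(1+\sqrt2)\,C_0$. In particular, $\delta_{5r}<1/10$ gives $C_0'<13.6$.

This is deduced in Appendix II. All three constants are smaller than those obtained in [5], where the role of $\gamma$ is played by the smaller number $1-\delta_{5r}-\sqrt{2/3}\,(1+\delta_{3r})$. The constants there exceed $1000$ when $\delta_{3r}$ and $\delta_{5r}$ are close to $1/10$.

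*2) What the proofs use:* Apart from the SVD, we need only the textbook fact that the nuclear and Ky Fan norms obey the triangle inequality [4]. One argument covers both, and we include it for completeness.

*Lemma 4:* For each $r\le m$, $\|X+Y\|_{(r)}\le\|X\|_{(r)}+\|Y\|_{(r)}$. The case $r=m$ is the nuclear norm.

*Proof:* Let $P\in\mathbb R^{m\times r}$ and $Q\in\mathbb R^{n\times r}$ have orthonormal columns. The SVD of $X$ gives

$$\operatorname{tr}(P^TXQ)\le\sum_i\sigma_iw_i,\qquad w_i=\tfrac12\left(\|P^Tu_i\|^2+\|Q^Tv_i\|^2\right).$$

The weights $w_i$ lie in $[0,1]$ and sum to at most $r$, so the trace is at most $\sigma_1+\dots+\sigma_r$. The leading singular vectors attain this value. Thus $\|X\|_{(r)}$ is a maximum of linear functions of $X$, and is therefore subadditive. ■

The upper isometry bound is needed only in rank one. More precisely, suppose that $a,b>0$ are any numbers with $\|\mathcal A(X)\|\ge a\|X\|_F$ in rank at most $2r+k$, and $\|\mathcal A(X)\|\le b\|X\|_F$ in rank one. Drawing $k\ge1$ samples instead of $3r$ in Appendix I gives

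$$\left(a-b\sqrt{r/k}\right)\|\hat X-X_0\|_F\le\frac{2b}{\sqrt k}\,\|X_0-X_{0,r}\|_*+2\varepsilon. \tag{5}$$

## III. Relation to earlier proofs

In this section $R=\hat X-X_0$ denotes the recovery error.

### A. Approach I: decomposition into blocks

The proof in [5] imports three facts from [12]:

- a decomposition of $R$ relative to the row and column spaces of $X_{0,r}$;
- additivity of the nuclear norm for matrices with orthogonal row and column spaces;
- an estimate for consecutive blocks of sorted singular values.

It uses orthogonality to bound the two leading pieces of $R$, and then uses the block estimate again to bound the rest. Candès and Plan [2] follow a similar plan with better conditions. None of these steps occurs in Appendix I.

### B. Approach II: reduction to vectors

Oymak, Mohan, Fazel and Hassibi [10] simplified the theory by showing that recovery theorems for vectors carry over to matrices. Their tool is Mirsky's inequality [8],

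$$\sum_i|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_*,$$

which also underlies the recent analysis of penalized estimators in [14]. Because the differences can have either sign, this inequality requires an argument beyond Lemma 4.

A vector theorem must then still be proved. This is done with blocks, as in [3], [6], or with the representation of a polytope by sparse vectors due to Cai and Zhang [1]. The latter gives sharp isometry conditions, which our argument does not reach. On the other hand, our argument needs neither Mirsky's inequality nor a vector theorem.

The comparison of Ky Fan norms in (6) below has a precedent in the proof of [10, Theorem 3], on Schatten quasi-norms. There it is combined with Weyl's inequalities to obtain a null space condition.

### C. Approach III: random sampling

The closest antecedents of (7) below are Oliveira's transfer principle [9, Lemma 5.1] and its version in [7, Lemma 2.7]. Both use Maurey's method to extend a lower bound from sparse vectors to all vectors. The observation that an upper bound is needed only for 1-sparse vectors is [7, Theorem B], and (5) is a robust matrix analogue of it. Holding the large entries of a vector fixed while averaging over sparse substitutes for the others appears in [13] and [1].

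One could also prove the theorem of [5] by combining [10] with [7, Lemma 2.7], which amounts to sampling all of $R$. That route needs Mirsky's inequality to obtain $\|R\|_*\le2\sqrt r\,\|R\|_F+2\|X_0-X_{0,r}\|_*$. It also needs the second moment of the sample on both sides of the isometry inequality. Indeed, Jensen's inequality alone would require $a>2b/\sqrt5$, which fails for $a=0.9$ and $b=1.1$.

Our contribution is to hold $\hat X_r-X_{0,r}$ fixed and sample only what is left. This choice removes both requirements.

## IV. Conclusions and Future Directions

We derived the robust recovery theorem of [5] from the triangle inequality and the variance of a sample mean, with no orthogonal decomposition, block estimate or singular value perturbation theorem. Randomness is only a device in the proof: the bounds hold for every $X_0$, every admissible noise vector and every minimizer.

Two questions remain. One is whether an equally short argument reaches the sharp conditions of [1]. The other is to determine the best condition on $b/a$ when, as in (5), the upper bound is assumed only in rank one.

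## Appendix I

*Proof of Theorem 2.* Let $R=\hat X-X_0$ and $e=\|X_0-X_{0,r}\|_*$. Both $X_0$ and $\hat X$ are feasible for (2), and $\hat X$ is optimal, so

$$\|\mathcal A(R)\|\le2\varepsilon,\qquad\|\hat X\|_*\le\|X_0\|_*=\|X_0\|_{(r)}+e.$$

Write $R=H+T$, where

$$H=\hat X_r-X_{0,r},\qquad T=(\hat X-\hat X_r)-(X_0-X_{0,r}).$$

Then $\operatorname{rank}(H)\le2r$. The triangle inequality, optimality and (1) give

$$\begin{aligned}\|T\|_*&\le\|\hat X\|_*-\|\hat X\|_{(r)}+e\\&\le\|X_0\|_{(r)}-\|\hat X\|_{(r)}+2e\\&\le\|R\|_{(r)}+2e\;\le\;\sqrt r\,\|R\|_F+2e.\end{aligned} \tag{6}$$

Next, take an SVD $T=\sum_i\tau_iu_iv_i^T$. Let $Y$ be the random matrix equal to $\|T\|_*\,u_iv_i^T$ with probability $\tau_i/\|T\|_*$, with $Y=0$ if $T=0$. Then $\mathbb EY=T$ and $\|\mathcal A(Y)\|\le b\|T\|_*$. For independent copies $Y_1,\dots,Y_{3r}$ of $Y$, the matrix

$$Z=H+\frac{Y_1+\dots+Y_{3r}}{3r}$$

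has mean $R$ and always has rank at most $5r$. By Jensen's inequality, the RIP and independence,

$$\begin{aligned}a^2\|R\|_F^2&\le a^2\,\mathbb E\|Z\|_F^2\;\le\;\mathbb E\|\mathcal A(Z)\|^2\\&=\|\mathcal A(R)\|^2+\frac{\operatorname{Var}\mathcal A(Y)}{3r}\;\le\;4\varepsilon^2+\frac{b^2\|T\|_*^2}{3r}.\end{aligned} \tag{7}$$

Taking square roots and inserting (6), we obtain

$$a\|R\|_F\le2\varepsilon+\frac b{\sqrt3}\left(\|R\|_F+\frac{2e}{\sqrt r}\right).$$

Since $\gamma=a-b/\sqrt3>0$, this rearranges to (3). If $\delta_{5r}<1/10$, then $b<1.1$ and $\gamma>0.2649$, which gives the numerical values. ■

## Appendix II

*Proof of Theorem 3.* Keep the notation of Appendix I, and let $\Pi$ be the orthogonal projection onto the column space of $H$. Then $R=\Pi R+(I-\Pi)T$. The first term has rank at most $2r$, so its nuclear norm is at most $\sqrt{2r}\,\|R\|_F$. The second has nuclear norm at most $\sum_i\tau_i\|(I-\Pi)u_i\|\le\|T\|_*$. Using (6), and then (3) with $\varepsilon=0$, we get

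$$\|R\|_*\le(1+\sqrt2)\sqrt r\,\|R\|_F+2e\le\left(2+(1+\sqrt2)\,C_0\right)e,$$

which is (4). ■
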